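# A sharp maximal inequality for weighted sums of reversible Markov chains and its applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every sequence of real weights we determine, up to an absolute factor, the best constant in the $\mathbb L^2$ maximal inequality for weighted sums along stationary reversible Markov chains. No assumption is made on the strength of the dependence. The constant is an averaged oscillation of the partial sums and of the alternating partial sums of the weights. Under the Kipnis–Varadhan condition only the alternating sums matter. The proof uses a forward-backward martingale decomposition whose remainder has a fixed sign. We deduce necessary and sufficient conditions on the weights for three conclusions to hold for all ergodic aperiodic reversible chains: the central limit theorem, the invariance principle with second moments, and dominated almost sure convergence of series. The results are applied to regression with a fixed design.

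## 1 Introduction

Let $\xi_k$ be a centered square integrable function of a stationary reversible ergodic Markov chain. Kipnis and Varadhan (1986) proved the invariance principle for $\xi_1+\dots+\xi_n$ when its variance is asymptotically linear. Regression leads instead to weighted sums $S_k=a_1\xi_1+\dots+a_k\xi_k$.

Several sufficient conditions for their asymptotic normality are known. Hannan (1973, 1979) allowed general weights, under a projective condition that forces a continuous spectral density. Peligrad (2012), building on Peligrad and Utev (2006), treated slowly changing weights and reversible chains with absolutely summable covariances. Under the Kipnis–Varadhan condition alone, she obtained the same conclusion for $\xi_k+\xi_{k+1}$. Longla (2017) derived a central limit theorem (CLT) for least squares under three conditions on the alternating sums of the design, and noted that they exclude the constant design.

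For equal weights, Wu (1999) and Longla, Peligrad and Peligrad (2012) proved maximal inequalities by the forward-backward method of Meyer and Zheng (1984) and Lyons and Zheng (1988). Peligrad and Peligrad (2022) allowed general weights, for the conditional expectations of $S_k$ given the initial state. For $S_k$ itself, the Rademacher–Menshov argument loses a logarithm and so does not give tightness.

We ask which weights are good for *every* reversible chain, and whether Longla's alternating sums belong to the problem or only to the method. The answer is given by a norm $\omega$ defined in (1) below. With $\check a_k=(-1)^ka_k$, we prove that
$$\sup\frac{\|\max_k|S_k|\|_2}{\|\xi_0\|_2}\asymp\max\{\omega(a),\omega(\check a)\},$$
where the supremum is over all reversible chains and functions, and the implied constants are absolute. If $\|\xi_0\|_2$ is replaced by the Kipnis–Varadhan norm, the right side becomes $\omega(\check a)$. So under that condition the alternating sums decide the matter.

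The main new step is Proposition 4. With general weights, a forward-backward decomposition leaves a remainder whose maximum is as hard to estimate as that of $S_k$. We construct a decomposition whose remainder has a fixed sign and can be discarded.

Section 2 proves the maximal inequality and its optimality. Section 3 contains the limit theorems, and Section 4 the applications to regression.

### 1.1 Definitions and notations

Throughout, $(\gamma_k)_{k\in\mathbb Z}$ is a stationary reversible Markov chain on a general state space, with marginal law $\pi$ and self-adjoint transition operator $Q$. For real $g\in\mathbb L^2(\pi)$ put $\xi_k=g(\gamma_k)$. Let $\|g\|$ be the norm of $g$ and $\rho_g$ its spectral measure, so that $\mathbb E\xi_0\xi_k=\int t^{|k|}\rho_g(dt)$. Set
$$\|g\|_{-1}^2=\int_{-1}^1\frac{\rho_g(dt)}{1-t},\qquad \mathcal E(g)=\langle g,(I-Q)g\rangle .$$
The Kipnis–Varadhan condition is $\|g\|_{-1}<\infty$. Note that $\|g\|^2\le2\|g\|_{-1}^2$.

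We use two classes of sequences $\xi=(\xi_k)$.

- $\mathcal R$ consists of those with $g\neq0$ centered and $Q^2$ ergodic. The latter means that the chain is ergodic and does not have period two. It implies $Q^nh\to\int h\,d\pi$ in $\mathbb L^2(\pi)$ for every $h\in\mathbb L^2(\pi)$, and $\rho_g\{-1,1\}=0$.
- $\mathcal K$ consists of the members of $\mathcal R$ with $\|g\|_{-1}<\infty$.

The letter $\mathcal C$ stands for either class, with $\|g\|_{\mathcal R}=\|g\|$ and $\|g\|_{\mathcal K}=\|g\|_{-1}$. We write $W$ for standard Brownian motion and $\Longrightarrow$ for weak convergence.

### 1.2 Moduli of a sequence of weights

Let $a=(a_k)_{k\ge1}$ be real, and put $a_k=0$ for $k\le0$. Write $|a|_2$ for the $\ell^2$ norm, and set
$$A_k=\sum_{i\le k}a_i,\qquad S_k=\sum_{i\le k}a_i\xi_i,\qquad \Delta(s,m)=\max_{s\le k\le l\le s+m}|A_l-A_k| .$$
Define
$$\omega_m(a)^2=\frac1m\sum_{s\in\mathbb Z}\Delta(s,m)^2,\qquad \omega(a)=\sup_{m\ge1}\omega_m(a).\tag{1}$$
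Up to normalization, $\omega_m$ is a discrete form of the averaged modulus of smoothness of Sendov and Popov (1988), applied to $A$. We also need two smaller quantities:
$$\nu_m(a)^2=\frac1m\sum_{s\in\mathbb Z}(A_{s+m}-A_s)^2,\qquad\nu(a)=\sup_m\nu_m(a),$$
$$\omega^*(a)^2=\sup_{m\ge1,\ \lambda>0}\frac{\lambda^2}{m}\,\#\{s:\Delta(s,m)>\lambda\}.$$
Put
$$\omega_{\mathcal R}(a)=\max\{\omega(a),\omega(\check a)\},\qquad\omega_{\mathcal K}(a)=\omega(\check a),$$
and define $\nu_{\mathcal C}$ and $\omega^*_{\mathcal C}$ in the same way.

Both $\omega$ and $\nu$ are translation invariant norms. The values of $\omega$ and $\omega^*$ at $a1_{[1,n]}$ increase with $n$ to their values at $a$.

**Lemma 1.** *Let $a$ be supported in $[1,n]$.*

*(a) We have $\max\{|a|_2,|A_n|\}\le\nu(a)\le\omega(a)$ and $\max_{k,l}|A_l-A_k|\le\omega^*(a)\le\omega(a)$.*

*(b) We have $\omega(a)^2\le4\sum_{k=1}^nA_k^2$.*

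*(c) If $(A_l-A_k)^2\le c\sum_{k<i\le l}a_i^2$ for all $k<l$, then $\omega(a)^2\le c|a|_2^2$.*

**Proof.** The upper bounds in (a) are immediate, and $\nu_1(a)=|a|_2$. For large $m$, an interval $[k,l]$ lies in $m-(l-k)+1$ of the windows $[s,s+m]$. Letting $m\to\infty$ gives the other lower bounds.

For (b), sum over $s$ the inequality $\Delta(s,m)^2\le2\sum_{k\in[s,s+m]\cap[0,n]}A_k^2$. For (c), sum $\Delta(s,m)^2\le c\sum_{s<i\le s+m}a_i^2$. ∎

## 2 Maximal inequalities for reversible Markov chains

### 2.1 Forward and backward martingale differences

For $h\in\mathbb L^2(\pi)$ let
$$D_i(h)=h(\gamma_i)-Qh(\gamma_{i-1}),\qquad\tilde D_i(h)=h(\gamma_{i-1})-Qh(\gamma_i).$$
The first variable is centered given $(\gamma_j)_{j\le i-1}$. By reversibility, the second is centered given $(\gamma_j)_{j\ge i}$. Both have second moment $\langle h,(I-Q^2)h\rangle$. Direct substitution gives the standard identities
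$$D_i(h)+\tilde D_i(Qh)=(I-Q^2)h(\gamma_i),\tag{2}$$
$$D_i(h)-\tilde D_i(h)=(I+Q)h(\gamma_i)-(I+Q)h(\gamma_{i-1}),\tag{3}$$
$$D_i(h)+\tilde D_i(h)=(I-Q)h(\gamma_i)+(I-Q)h(\gamma_{i-1}).\tag{4}$$
Identity (4) underlies the decomposition in Longla (2017).

**Lemma 2.** *Let $M_k=\sum_{i=1}^kD_i(h_i)$ and $\tilde M_k=\sum_{i=1}^k\tilde D_i(h_i')$, with $h_i,h_i'\in\mathbb L^2(\pi)$. Then*
$$\|\max_{k\le n}|M_k|\|_2\le2\|M_n\|_2,\qquad\|\max_{k\le n}|\tilde M_k|\|_2\le3\|\tilde M_n\|_2 .$$

**Proof.** Apply Doob's inequality to $M_k$ and, in reversed time, to $\tilde M_n-\tilde M_k$. ∎

### 2.2 Increasing majorants of the partial sums

The link between averaged moduli and one-sided approximation is classical; see Sendov and Popov (1988). We need approximations that also increase with the scale. Write $\nabla U(k)=U(k)-U(k-1)$.

**Lemma 3.** *Let $a$ be supported in $[1,n]$, and let $J\ge1$ satisfy $2^J\ge n$. There are functions on $\mathbb Z$,*
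$$A=U_0\le U_1\le\dots\le U_J\equiv\max_kA_k,$$
*such that for $0\le j\le J$,*
$$\sum_{k=0}^{n-1}(U_j(k)-A_k)^2\le2^j\omega(a)^2,\qquad\sum_{k}(\nabla U_j(k))^2\le2^{1-j}\omega(a)^2 .$$

**Proof.** Put $\bar A(s,m)=\max_{s\le i<s+m}A_i$ and
$$V_m(k)=\frac1m\sum_{s=k-m+1}^k\bar A(s,m).$$
Then $V_1=A$ and $V_m\le\max A$. Averaging the inequality $2\bar A(s,m)\le\bar A(s,2m)+\bar A(s-m,2m)$ over $k-m<s\le k$ gives $V_m\le V_{2m}$.

For these $s$ we have $0\le\bar A(s,m)-A_k\le\Delta(s,m)$. By the Cauchy–Schwarz inequality,
$$\sum_k(V_m(k)-A_k)^2\le\sum_s\Delta(s,m)^2\le m\,\omega(a)^2 .$$
Also $m|\nabla V_m(k)|=|\bar A(k,m)-\bar A(k-m,m)|\le\Delta(k-m,2m)$. Hence $\sum_k(\nabla V_m(k))^2\le2\omega(a)^2/m$.

Take $U_j=V_{2^j}$ for $j<J$. For $j=J$, the first bound follows from Lemma 1(a) and $n\le2^J$, and the second is trivial. ∎

### 2.3 A forward-backward decomposition with a signed remainder

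**Proposition 4.** *Suppose that the spectrum of $Q$ lies in $[0,1]$ and that $g\ge0$. Let $a$ be supported in $[1,n]$. There are nonnegative functions $w_k$, and sums $M_k,\tilde M_k$ as in Lemma 2, such that*
$$S_k=w_0(\gamma_0)+M_k+\tilde M_k-w_k(\gamma_k),\qquad0\le k\le n,\tag{5}$$
*and*
$$\|w_0\|\le\omega(a)\|g\|,\qquad\max\{\|M_n\|_2,\|\tilde M_n\|_2\}\le5\,\omega(a)\|g\| .$$

**Proof.** Write $\omega=\omega(a)$ and take $U_j$ from Lemma 3. We split $g$ dyadically, as in the Littlewood–Paley theory of Stein (1970). Put $G_j=Q^{2^j-1}g$ for $0\le j\le J$, put $G_{J+1}=0$, and let $g_j=G_j-G_{j+1}$. Then $g=\sum_{j=0}^Jg_j$. Define
$$w_k=\sum_{j=0}^J(U_j(k)-A_k)\,g_j=\sum_{j=1}^J(U_j(k)-U_{j-1}(k))\,G_j .$$
The second form comes from summation by parts. Since $Q$ is a Markov operator, $G_j\ge0$. Therefore $w_k\ge0$, and
$$\|w_0\|\le(U_J(0)-A_0)\|g\|\le\omega\|g\| .$$

Next define
$$u_k=\sum_{j=0}^{J-1}\nabla U_j(k)\sum_{l=2^j}^{2^{j+1}-1}Q^{l-1}g .$$
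The operator $I-Q$ maps the inner sum to $g_j$, and $\nabla U_J=0$. So $w_k-w_{k-1}=(I-Q)u_k-a_kg$. It follows that
$$a_k\xi_k+w_k(\gamma_k)-w_{k-1}(\gamma_{k-1})=(I-Q)u_k(\gamma_k)+w_{k-1}(\gamma_k)-w_{k-1}(\gamma_{k-1}).$$
Let $B=(I+Q)^{-1}$. By (2) and (3), the right side equals
$$D_k\big(B(u_k+w_{k-1})\big)+\tilde D_k\big(B(Qu_k-w_{k-1})\big).$$
Summing over $k$ gives (5).

Because the spectrum lies in $[0,1]$, both $D_k(Bh)$ and $\tilde D_k(Bh)$ have second moment at most $\mathcal E(h)$. Also $\mathcal E(Qh)\le\mathcal E(h)$. By orthogonality, $\|M_n\|_2$ and $\|\tilde M_n\|_2$ are at most
$$\Big(\sum_{k=1}^n\mathcal E(u_k)\Big)^{1/2}+\Big(\sum_{k=0}^{n-1}\mathcal E(w_k)\Big)^{1/2}.\tag{6}$$

For $0\le t<1$, let $L_t$ be a geometric variable with $\mathbb P(L_t\ge l)=t^{l-1}$ for $l\ge1$. Then $\mathbb E\sqrt{L_t}\le(1-t)^{-1/2}$. We have $g_j=\phi_j(Q)g$, where the polynomials $\phi_j$ satisfy
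$$\phi_j(t)=\mathbb P(2^j\le L_t<2^{j+1})\quad(j<J),\qquad\phi_J(t)=\mathbb P(L_t\ge2^J).$$
Thus $\sum_j2^{j/2}\phi_j(t)\le\mathbb E\sqrt{L_t}$. The spectral theorem, Minkowski's inequality in $\ell^2$ and Lemma 3 give
$$\sum_{k=0}^{n-1}\mathcal E(w_k)\le\omega^2\int_{[0,1)}(1-t)\Big(\sum_j2^{j/2}\phi_j(t)\Big)^2\rho_g(dt)\le\omega^2\|g\|^2 .$$

For $l<2^{j+1}$, Lemma 3 gives $|\nabla U_j|_2\le2\omega\,l^{-1/2}$. Moreover,
$$\sum_{l\ge1}l^{-1/2}t^{l-1}=\mathbb E\sum_{l\le L_t}l^{-1/2}\le2\,\mathbb E\sqrt{L_t}.$$
In the same way, therefore,
$$\sum_{k=1}^n\mathcal E(u_k)\le4\omega^2\int_{[0,1)}(1-t)\Big(\sum_{l\ge1}l^{-1/2}t^{l-1}\Big)^2\rho_g(dt)\le16\,\omega^2\|g\|^2 .$$
So (6) is at most $5\omega\|g\|$. ∎

### 2.4 The maximal inequality

The next theorem needs neither ergodicity nor centering.

**Theorem 5.** *For every stationary reversible Markov chain, every $g\in\mathbb L^2(\pi)$ and every real sequence $a$,*
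$$\|\sup_k|S_k|\|_2\le104\,\max\{\omega(a),\omega(\check a)\}\,\|g\|,\tag{7}$$
$$\|\sup_k|S_k|\|_2\le152\,\omega(\check a)\,\|g\|_{-1}.\tag{8}$$

**Proof.** By monotone convergence we may assume that $a$ is supported in $[1,n]$.

*Nonnegative spectrum.* Suppose first that the spectrum of $Q$ lies in $[0,1]$. If $g\ge0$, drop the last term in (5). Lemma 2 then gives
$$\|\max_{0\le k\le n}S_k\|_2\le(1+10+15)\,\omega(a)\|g\| .$$
Applying this to $a$ and to $-a$ bounds $\|\max_k|S_k|\|_2$ by $26\sqrt2\,\omega(a)\|g\|$. For general $g$, use $\|g^+\|+\|g^-\|\le\sqrt2\|g\|$ to obtain
$$\|\max_k|S_k|\|_2\le52\,\omega(a)\|g\|.\tag{9}$$

*Proof of (7).* The chains $(\gamma_{2i})$ and $(\gamma_{2i-1})$ have operator $Q^2$, so (9) applies to them. Let $b_i=a_{2i}$. Any $2m$ consecutive indices contain $m$ consecutive even indices, and each such block arises exactly twice. Hence
$$\omega_m(b)=\omega_{2m}\big((a+\check a)/2\big)\le\omega_{\mathcal R}(a).$$
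The odd terms are handled in the same way, with $(a-\check a)/2$. Adding the two estimates proves (7).

*Proof of (8).* Assume $\|g\|_{-1}<\infty$. The functions $1_{[-1,r]}(Q)g$ converge to $g$ as $r\uparrow1$ and have no larger $\|\cdot\|_{-1}$ norm. So we may assume that $g=(I-Q)h$.

Put $c_i=(a_i-a_{i-1})/2$. Then
$$S_k=\frac12\sum_{i\le k}a_i(\xi_i+\xi_{i+1})-\frac12a_k\xi_{k+1}+\sum_{i\le k}c_i\xi_i .$$
We bound the $\mathbb L^2$ norm of the maximum of each term. Since $\langle h,(I-Q^2)h\rangle\le2\|g\|_{-1}^2$, identity (4) and Lemma 2 bound the first by $\frac52\sqrt2\,|a|_2\|g\|_{-1}$. The second is bounded by $\frac12|a|_2\|g\|$.

The partial sums of $c$ are $a_k/2$, so Lemma 1 gives $\omega(c)\le|a|_2\le\omega(\check a)$. Also $\check c_i=(\check a_i+\check a_{i-1})/2$, so $\omega(\check c)\le\omega(\check a)$. By (7), the third term is bounded by $104\,\omega(\check a)\|g\|$. The total is at most $107\sqrt2\,\omega(\check a)\|g\|_{-1}$. ∎

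Reversibility cannot be omitted. For $a_k=\cos(\pi k/2)1_{[1,n]}(k)$, Lemma 1(b) gives $\omega_{\mathcal R}(a)\le2\sqrt n$. Yet $\|S_n\|_2$ has order $n$ for the rotation of $\mathbb Z/4\mathbb Z$ with $g(x)=\cos(\pi x/2)$.

### 2.5 Optimality for each sequence of weights

Fix $0\le t<1$ and $0<\varepsilon\le1$. Let $\zeta_k$ be independent symmetric variables with $|\zeta_k|=\varepsilon^{-1/2}$ with probability $\varepsilon$, and $\zeta_k=0$ otherwise. Independently, declare each integer a renewal time with probability $1-t$. Let $\eta_k$ be the value of $\zeta$ at the last renewal time not exceeding $k$.

Both $\eta_k$ and $\check\eta_k=(-1)^k\eta_k$ are stationary reversible chains with at most three states. With probability $t$ the first keeps its value and the second changes its sign; otherwise they are resampled. For $g(x)=x$, their spectral measures are $\delta_t$ and $\delta_{-t}$.

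We call both sequences *elementary for $\mathcal R$*, and we call $\check\eta$ *elementary for $\mathcal K$*. A sequence that is elementary for $\mathcal C$ belongs to $\mathcal C$ and has $\|g\|_{\mathcal C}\le1$.

**Theorem 6.** *Let $a\ne0$ be supported in $[1,n]$. Each of the following holds for some sequence that is elementary for $\mathcal C$:*

*(i) $\|\max_k|S_k|\|_2\ge\omega_{\mathcal C}(a)/7$;*

*(ii) $\mathbb ES_n^2\ge\nu_{\mathcal C}(a)^2/11$, where $\varepsilon$ may be prescribed arbitrarily;*

*(iii) $\mathbb P\big(\max_k|S_k|>\omega^*_{\mathcal C}(a)/4\big)\ge1/6$.*

*In particular, (7) and (8) are optimal for every $a$, up to an absolute factor.*

**Proof.** Since $\sum a_i\check\eta_i=\sum\check a_i\eta_i$, it suffices to take $\xi=\eta$ and prove the claims with $\omega,\nu,\omega^*$.

The renewal times cut $\mathbb Z$ into runs. The set $\{s+1,\dots,s+l\}$ is a run with probability $(1-t)^2t^{l-1}$. Conditioning on the renewals gives
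$$\sum_{k,k'}a_ka_{k'}t^{|k-k'|}=\mathbb ES_n^2=\sum_{l\ge1}(1-t)^2t^{l-1}\,l\,\nu_l(a)^2.\tag{10}$$

At most $n$ runs meet $[1,n]$. Each of them is the only one among these with a nonzero value with conditional probability at least $\varepsilon(1-\varepsilon)^n$. These events are disjoint. On the event belonging to the run $\{s+1,\dots,s+l\}$ we have $2\max_k|S_k|\ge\varepsilon^{-1/2}\Delta(s,l)$. Hence
$$4\,\mathbb E\max_kS_k^2\ge(1-\varepsilon)^n\sum_{l\ge1}(1-t)^2t^{l-1}\,l\,\omega_l(a)^2.\tag{11}$$

Let $x_l$ denote either $\sqrt l\,\omega_l(a)$ or $\sqrt l\,\nu_l(a)$, with $x_0=0$. By Minkowski's inequality $x_m\le x_l+x_{m-l}$, so $mx_m^2\le4\sum_{l\le m}x_l^2$. Choose $t=1-1/m$. Then $t^{m-1}\ge1/e$, and
$$\sum_{l\ge1}(1-t)^2t^{l-1}x_l^2\ge\frac{x_m^2}{4em}.$$
Now choose $m$ to nearly attain the relevant supremum, and take $\varepsilon$ small in (11). Since $4\sqrt e<7$ and $4e<11$, this proves (i) and (ii).

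For (iii), choose $m$ and $\lambda$ so that $N=m^{-1}\#\{s:\Delta(s,m)>\lambda\}$ satisfies $\lambda\sqrt N\ge\frac34\omega^*(a)$. Some residue class modulo $2m$ contains $N'\ge N/2$ of these $s$. Take $t=1-1/m$ and $\varepsilon=1/N'$.

For each of these $N'$ values of $s$, consider the event that there is a renewal in $[s-m+2,s+1]$, there is none in $[s+2,s+m]$, and $\eta_{s+1}\ne0$. The events are independent, and each has probability $(1-t^m)t^{m-1}\varepsilon>\varepsilon/5$. So at least one occurs with probability at least $1-e^{-1/5}>1/6$. In that case
$$\max_k|S_k|>\tfrac12\lambda\sqrt{N'}>\tfrac13\lambda\sqrt N\ge\tfrac14\omega^*(a).\qquad∎$$

## 3 Limit theorems for weighted sums

### 3.1 Variances and counterexamples

Let $\Phi_t(a)=\sum_{k,l}a_ka_lt^{|k-l|}$ for $|t|<1$. The extreme values of the Poisson kernel give
$$\frac{1-|t|}{1+|t|}\,|a|_2^2\le\Phi_t(a)\le\frac{1+|t|}{1-|t|}\,|a|_2^2 .$$
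The coefficients $l(1-t)^2t^{l-1}$ in (10) sum to one. So $\Phi_t(a)\le\nu(a)^2$ for $t\ge0$, and $\Phi_t(a)=\Phi_{-t}(\check a)\le\nu(\check a)^2$ for $t\le0$. In particular $\Phi_t(a)\le2\nu(\check a)^2/(1-t)$ for all $|t|<1$.

Integrating against $\rho_g$, we find for $\xi\in\mathcal C$ and $a$ supported in $[1,n]$ that
$$\kappa_g|a|_2^2\le\mathbb ES_n^2\le2\,\nu_{\mathcal C}(a)^2\|g\|_{\mathcal C}^2,\qquad\kappa_g=\int\frac{1-|t|}{1+|t|}\rho_g(dt)>0.\tag{12}$$

For an array $a_n=(a_{n,1},\dots,a_{n,n})$, extended by zeros, write
$$S_{n,k}=\sum_{i\le k}a_{n,i}\xi_i,\qquad S_n^*=\max_k|S_{n,k}|,\qquad\sigma_n^2=\mathbb ES_{n,n}^2 .$$
The chains in Theorem 6 depend on the weights. They can be combined into a single chain.

**Proposition 7.** *(i) If $\sup_n\omega_{\mathcal C}(a_n)=\infty$, then $(S_n^*)$ is unbounded in $\mathbb L^2$ for some $\xi\in\mathcal C$.*

*(ii) If $|a_n|_2=1$ and $\sup_n\nu_{\mathcal C}(a_n)=\infty$, then for some $\xi\in\mathcal C$, $S_{n,n}/\sigma_n\to0$ in probability along a subsequence.*

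*(iii) If $\sup_n\omega^*_{\mathcal C}(a_n)=\infty$, then $(S_n^*)$ is not tight for some $\xi\in\mathcal C$.*

**Proof.** Let $\xi^{(j)}$, $j\ge1$, be independent and elementary for $\mathcal C$, and put $\xi=\sum_j2^{-j}\xi^{(j)}$. This is a function of the product chain, which is reversible. For that chain $Q^nh\to\int h\,d\pi$ when $h$ depends on finitely many coordinates, and hence for all $h\in\mathbb L^2(\pi)$. The spectral measure of $\xi$ is $\sum_j4^{-j}\rho_j$, where $\rho_j$ is that of $\xi^{(j)}$. Thus $\xi\in\mathcal C$.

By independence and symmetry,
$$\mathbb P(S_n^*(\xi)>x)\ge\tfrac12\,\mathbb P\big(2^{-j}S_n^*(\xi^{(j)})>x\big).$$
For (i) and (iii), choose $n_j$ so that the relevant modulus of $a_{n_j}$ exceeds $4^j$. Then choose $\xi^{(j)}$ by the corresponding part of Theorem 6. The last inequality gives both claims.

For (ii), proceed by induction. Given $\xi^{(i)}$ for $i<j$, let
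$$c_j=\sup_n\operatorname{var}S_{n,n}\Big(\sum_{i<j}2^{-i}\xi^{(i)}\Big).$$
This is finite because the covariances are absolutely summable. By Theorem 6(ii), we can choose $n_j>n_{j-1}$ and $\xi^{(j)}$, with parameter $\varepsilon_j=2^{-j}/n_j$, such that $4^{-j}\operatorname{var}S_{n_j,n_j}(\xi^{(j)})\ge jc_j$.

Then $\sigma_{n_j}^2\ge jc_j$, so the terms with $i<j$ are negligible in $S_{n_j,n_j}/\sigma_{n_j}$. With probability at least $1-2^{1-j}$, all the terms with $i\ge j$ vanish on $[1,n_j]$. ∎

Below we use $g^{[r]}=1_{[-r,r]}(Q)g$ for $0<r<1$. For $\xi\in\mathcal C$ we have
$$\|g-g^{[r]}\|_{\mathcal C}\to0\quad\text{as }r\uparrow1.\tag{13}$$

### 3.2 Almost sure convergence of series

**Theorem 8.** *For a real sequence $a$, the following are equivalent:*

1. *for every $\xi\in\mathcal C$, the series $\sum a_k\xi_k$ converges almost surely and $\mathbb E\sup_kS_k^2<\infty$;*
2. *$\omega_{\mathcal C}(a)<\infty$.*

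*Almost sure convergence alone, for every $\xi\in\mathcal C$, implies $\omega^*_{\mathcal C}(a)<\infty$.*

**Proof.** Both necessity statements follow from Proposition 7, applied to the truncations $a1_{[1,n]}$.

Assume $\omega_{\mathcal C}(a)<\infty$, so that $|a|_2<\infty$. The function $g^{[r]}$ lies in the range of $I-Q^2$. By (2) and Lemma 2,
$$\mathbb E\sup_{l\ge k}\big(S_l(g^{[r]})-S_k(g^{[r]})\big)^2\le C_{r,g}\sum_{i>k}a_i^2\to0 .$$
So the series for $g^{[r]}$ converges almost surely. Theorem 5 shows that $\sup_k|S_k|\in\mathbb L^2$ and that
$$\|\limsup_kS_k-\liminf_kS_k\|_2\le304\,\omega_{\mathcal C}(a)\|g-g^{[r]}\|_{\mathcal C}.$$
Now apply (13). ∎

### 3.3 The CLT and the invariance principle

Assume $|a_n|_2=1$, and consider the condition
$$\max_k|a_{n,k}|\to0.\tag{14}$$
For $0\le\tau\le1$ let
$$k_n(\tau)=\max\Big\{0\le k\le n:\sum_{i\le k}a_{n,i}^2\le\tau\Big\},\qquad Z_n(\tau)=S_{n,k_n(\tau)} .$$
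Note that $\sup_\tau|Z_n(\tau)|=S_n^*$.

With general weights the variances need not converge. We therefore say that the *invariance principle* holds if every subsequence has a further subsequence along which $Z_n/\sigma_n\Longrightarrow W\circ v$ in $D[0,1]$. Here $v$ is deterministic, continuous and nondecreasing, with $v(0)=0$ and $v(1)=1$.

It holds *with second moments* if, in addition, $(S_n^*/\sigma_n)^2$ is uniformly integrable. In that case $v(\tau)$ is the limit of $\operatorname{var}Z_n(\tau)/\sigma_n^2$ along the subsequence. So the whole sequence converges whenever these ratios do.

**Theorem 9.** *Let $|a_n|_2=1$.*

*(a) $S_{n,n}/\sigma_n\Longrightarrow N(0,1)$ for every $\xi\in\mathcal C$ if and only if (14) holds and $\sup_n\nu_{\mathcal C}(a_n)<\infty$.*

*(b) The invariance principle holds with second moments for every $\xi\in\mathcal C$ if and only if (14) holds and $\sup_n\omega_{\mathcal C}(a_n)<\infty$.*

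*(c) If the invariance principle holds for every $\xi\in\mathcal C$, then $\sup_n\omega^*_{\mathcal C}(a_n)<\infty$.*

We use the martingale invariance principle in the following form (Jacod and Shiryaev, 2003, Theorem VIII.3.33). Let $(m_{n,i})$ be a square integrable martingale difference array satisfying the Lindeberg condition. Suppose that $\sum_{i\le k_n(\tau)}m_{n,i}^2\to v(\tau)$ in probability for each $\tau$, where $v$ is deterministic and continuous with $v(0)=0$. Then $\sum_{i\le k_n(\cdot)}m_{n,i}\Longrightarrow W\circ v$.

**Proof.** *Necessity.* Independent random signs belong to $\mathcal K$. For them, the characteristic function of $S_{n,n}$ vanishes at $\pi/(2\max_k|a_{n,k}|)$. The CLT gives locally uniform convergence to $e^{-\theta^2/2}$, which forces (14). Proposition 7(ii) gives the remaining condition in (a).

The invariance principle implies the CLT. So if it holds throughout $\mathcal C$, then (12) shows that $\sigma_n$ is bounded for each $\xi\in\mathcal C$. Thus $S_n^*$ is tight, and in case (b) it is bounded in $\mathbb L^2$. Proposition 7 gives (c) and the necessity in (b).

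*Sufficiency.* Steps 1 and 2 follow the method of Hannan (1973, 1979).

*Step 1: martingale approximation for $g^{[r]}$.* Put $D_i^l=D_i(Q^lg^{[r]})$. Then $\|D_i^l\|_2\le r^l\|g\|$, and telescoping gives $g^{[r]}(\gamma_i)=\sum_{l\ge0}D_{i-l}^l$. Fix $p$ and define
$$m_{n,i}=\sum_{l=0}^pa_{n,i+l}D_i^l,\qquad M_{n,k}=\sum_{i=1}^km_{n,i}.$$
The sums $\sum_{i=1}^ka_{n,i}D^l_{i-l}$ and $\sum_{i=1}^ka_{n,i+l}D_i^l$ differ by at most $2l$ terms. These terms are uniformly negligible by (14), since for every $c>0$,
$$\mathbb E\max_i(a_{n,i+l}D_i^l)^2\le c^2\max_ia_{n,i}^2+\mathbb E\big[(D_0^l)^21_{\{|D_0^l|>c\}}\big].$$
Doob's inequality, applied for each $l>p$, now gives
$$\limsup_n\|\max_k|S_{n,k}(g^{[r]})-M_{n,k}|\|_2\le2\|g\|\sum_{l>p}r^l.\tag{15}$$

*Step 2: limits of the martingales.* We have
$$m_{n,i}^2\le\Big(\sum_{l\le p}a_{n,i+l}^2\Big)\Big(\sum_{l\le p}(D_i^l)^2\Big),$$
and the second factor is stationary and integrable. Together with (14), this gives the Lindeberg condition. It also shows that $v_n(\tau)=\mathbb EM_{n,k_n(\tau)}^2$ satisfies $v_n(0)\to0$ and
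$$0\le v_n(\tau')-v_n(\tau)\le C\big(\tau'-\tau+\max_ia_{n,i}^2\big)\qquad(\tau\le\tau').$$
Hence every subsequence has a further subsequence along which $v_n$ converges uniformly to a continuous function $v$.

The difference $\sum_{i\le k_n(\tau)}m_{n,i}^2-v_n(\tau)$ is a sum of $(p+1)^2$ expressions of the form $\sum_ic_{n,i}(H_i-\mathbb EH_i)$. Here $H_i=H(\gamma_{i-1},\gamma_i)$ is integrable, $\sum_i|c_{n,i}|\le1$ and $\max_i|c_{n,i}|\to0$.

Each such expression tends to zero in $\mathbb L^1$, by the argument of Blum and Hanson (1960). Indeed, truncation reduces the claim to bounded $H$. Then $\operatorname{cov}(H_0,H_i)\to0$, because $Q^i\to0$ strongly on centered functions. For every $K$, the variance of the expression is at most
$$(2K+1)\max_i|c_{n,i}|\operatorname{var}H_0+\sup_{i>K}|\operatorname{cov}(H_0,H_i)| .$$
Let $n\to\infty$ and then $K\to\infty$.

Consequently $M_{n,k_n(\cdot)}\Longrightarrow W\circ v$ along the subsequence. Since $\mathbb EM_{n,n}^2\to v(1)$, the variables $M_{n,n}^2$ are uniformly integrable along it. The initial subsequence was arbitrary, so the whole family is uniformly integrable. Doob's inequality for the submartingale $(|M_{n,k}|-c)^+$ gives the same for $\max_kM_{n,k}^2$.

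*Step 3: passage to $g$.* Under the hypothesis of (a), use (12), (13) and (15). For each $q\ge1$ we can choose $r$ and $p$ so that the resulting martingales satisfy
$$\limsup_n\|S_{n,n}-M^{(q)}_{n,n}\|_2\le1/q .$$
Under the hypothesis of (b), Theorem 5 in place of (12) allows us to require
$$\limsup_n\|\max_k|S_{n,k}-M_{n,k}^{(q)}|\|_2\le1/q.\tag{16}$$

From any subsequence, extract one along which $v_n^{(q)}\to v^{(q)}$ for all $q$ and $\sigma_n\to\sigma$. By (12), $0<\sigma<\infty$. We have $|v^{(q)}(1)^{1/2}-\sigma|\le1/q$. The approximation theorem for weak convergence (Billingsley, 1968, Theorem 4.2) gives $S_{n,n}\Longrightarrow N(0,\sigma^2)$ along the subsequence. This proves (a).

Under (16), the functions $\sqrt{v^{(q)}}$ and $\sqrt{v^{(q')}}$ differ by at most $1/q+1/q'$. So $v^{(q)}$ converges uniformly to a continuous nondecreasing $v$ with $v(0)=0$ and $v(1)=\sigma^2$. The same approximation theorem gives $Z_n\Longrightarrow W\circ v$. Finally, (16) transfers uniform integrability to $(S_n^*)^2$. Dividing by $\sigma_n$ proves (b). ∎

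**Remark 10.** Suppose the second moment requirement is dropped from Theorem 8 or Theorem 9(b). Then the condition on $\omega_{\mathcal C}$ is sufficient, and its weak $\ell^2$ version, the condition on $\omega^*_{\mathcal C}$, is necessary. We do not determine the exact condition between the two. Theorem 13 below gives a setting with no such gap.

## 4 Applications to linear regression

### 4.1 Errors satisfying the Kipnis–Varadhan condition

Consider the model $Y_i=\beta X_i+\xi_i$ with deterministic $X_i$. Put $b_n^2=\sum_{i\le n}X_i^2$ and $a_{n,i}=X_i/b_n$. The least squares estimator satisfies $b_n(\hat\beta_n-\beta)=S_{n,n}$. Theorem 9(a) therefore identifies all designs for which $\hat\beta_n$, standardized by its standard deviation, is asymptotically $N(0,1)$ throughout $\mathcal K$, or throughout $\mathcal R$.

**Corollary 11.** *Assume $\max_{i\le n}|X_i|=o(b_n)$, and put $d_k=\sum_{i\le k}(-1)^iX_i$. Suppose that either*
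$$\sum_{k\le n}d_k^2=O(b_n^2),\qquad\text{or}\qquad(d_l-d_k)^2\le c\sum_{k<i\le l}X_i^2\quad\text{for all }k<l .$$
*Then, for every $\xi\in\mathcal K$, the invariance principle holds with second moments. Moreover, for every $\delta>0$,*
$$\hat\beta_n-\beta=o\big(b_n^{-1}(\log b_n)^{1/2+\delta}\big)\quad\text{almost surely.}$$

**Proof.** By Lemma 1(b) or (c), $\omega(\check a_n)$ is bounded, so Theorem 9(b) applies. The first assumption also forces $b_n\to\infty$. Let $n_j=\max\{n:b_n\le2^j\}$. By (8),
$$\sum_{j\ge1}4^{-j}j^{-1-2\delta}\,\mathbb E\max_{k\le n_j}\Big(\sum_{i\le k}X_i\xi_i\Big)^2<\infty .$$
The corresponding random series converges almost surely. Its terms tend to zero, which gives the rate. ∎

**Remark 12.** Theorem 13 of Longla (2017) assumes that $\max_{k\le n}|d_k|=o(b_n)$, that $b_n^{-2}\sum_{k\le n}d_k^2$ converges, and that $\sum_{k\le n}(d_k+d_{k-1})^2=o(b_n^2)$. The first two already imply the hypotheses of Corollary 11. So, for aperiodic chains, the third is needed only to identify the limiting variance. The second alternative in Corollary 11 holds with $c=1$ for every nonnegative monotone design. This includes the constant design, which those assumptions exclude.

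### 4.2 Designs that need no condition on the dependence

For bounded designs, the answer is simple if the sample may start anywhere. Given integers $p_n\ge0$, let $a_n$ be the vector $(X_{p_n+1},\dots,X_{p_n+n})$ divided by its norm.

**Theorem 13.** *Assume $0<\inf_i|X_i|\le\sup_i|X_i|<\infty$. The following are equivalent:*

1. *$S_{n,n}/\sigma_n\Longrightarrow N(0,1)$ for all $(p_n)$ and all $\xi\in\mathcal R$;*
2. *the invariance principle holds with second moments for all $(p_n)$ and all $\xi\in\mathcal R$;*
3. *for both signs,* $\displaystyle\sup_{p\ge0,\,n\ge1}\frac1{\sqrt n}\Big|\sum_{i=p+1}^{p+n}(\pm1)^iX_i\Big|<\infty .$

*The same is true for $\mathcal K$, with only the minus sign in statement 3.*

**Proof.** Statement 3 implies 2 by Lemma 1(c) and Theorem 9(b), and 2 implies 1. Assume 1 and fix one of the relevant signs. For each $n$, choose $p_n$ to attain at least half of the supremum over $p$ in statement 3. Theorem 9(a) and the bound $|A_n|\le\nu(a)$ from Lemma 1 then give 3. ∎

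**Example 14.** Let $X_i=(-1)^{e(i)}$, where $e(i)$ counts the pairs of adjacent ones in the binary expansion of $i$. This is the Rudin–Shapiro sequence. It satisfies $|\sum_{i\in I}(\pm1)^iX_i|\le C|I|^{1/2}$ for all intervals $I$, as one sees by splitting $I$ into dyadic blocks and using Rudin (1959). Also $n^{-1}\sum_{i\le n}X_iX_{i+h}\to0$ for each $h\ge1$; see Queffélec (2010).

Take $a_{n,i}=X_i/\sqrt n$. Then $\Phi_t(a_n)\to1$ for $|t|<1$, and $\Phi_t(a_n)\le\nu_{\mathcal R}(a_n)^2$ is uniformly bounded. Hence $\sigma_n\to\|\xi_0\|_2$, and Theorem 13 gives
$$\frac1{\sqrt n}\sum_{i\le n\tau}X_i\xi_i\Longrightarrow\|\xi_0\|_2\,W(\tau)\quad\text{in }D[0,1],\qquad\text{for every }\xi\in\mathcal R .$$
The limit is the same as for independent errors, however slowly the covariances decay, and only second moments are assumed.

**Example 15.** The conditions in Theorem 9(a) and (b) are different. Let $q=\lfloor n/4\rfloor$, and for $1\le k\le n$ put
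$$f_{n,k}=\frac{\cos(\pi k/2)}{\sqrt n},\qquad c_{n,k}=\begin{cases}(k-2q)^{-1},&\sqrt n\le|k-2q|\le q,\\0,&\text{otherwise.}\end{cases}$$
For $n\ge2$ let $a_n=(f_n+c_n)/|f_n+c_n|_2$. The denominator tends to $2^{-1/2}$, and (14) holds.

Lemma 1(b) gives $\nu_{\mathcal R}(f_n)\le2$. The Fourier transforms of the $c_n$ are uniformly bounded, because the partial sums of $\sum_j\sin(j\theta)/j$ are. Since $\nu_m^2$ is the average of the squared modulus of the Fourier transform against the Fejér kernel, $\nu_{\mathcal R}(c_n)$ is bounded too. By Theorem 9(a), the CLT holds for every $\xi\in\mathcal R$, both with the weights $a_n$ and with the weights $\check a_n$.

On the other hand, $|\sum_{k\le2q}a_{n,k}|$ has order $\log n$, so $\omega^*(a_n)\to\infty$ by Lemma 1(a). By Theorem 9(c), the invariance principle with the weights $\check a_n$ fails for some $\xi$ that satisfies the Kipnis–Varadhan condition.
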